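# The Price of Sharing a Stochastic Factorization among Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic factorization can shrink a Markov decision process (MDP) in two ways. One can factor the transition matrix of each policy separately or, as the PISF algorithm does, use one factorization for all policies. This paper determines how much the first approach can gain over the second. A shared factorization is allowed to exempt some states, since no bound is possible otherwise, and its size is its order plus the number of exempt states. If every policy has an exact factorization of order $\ell$, then there is an exact shared factorization of size $O(\ell^3)$, however large the MDP. Some MDPs of size polynomial in $\ell$ require $\Omega(\ell^3/\log\ell)$, and this is the worst case, up to a constant factor, among MDPs with at most $2^{\sqrt\ell}$ state-action pairs. If the shared factorization may have an error $\delta$ between $2^{-\ell}$ and a fixed inverse power of $\ell$, the same bounds hold with $\ell^2\log(1/\delta)$ in place of $\ell^3$. The results also give a dimension-free bound on nonnegative rank in terms of small sets of rows, and a polynomial gap between the nonnegative rank of a matrix and that of all its row sets of quasi-polynomial size.

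## 1. Introduction

A model that must serve many purposes is usually larger than a model built for one. Dynamic programming meets this trade-off whenever it compresses a decision problem. The search for a good policy passes through many other policies, and one must decide whether each of them gets its own compact model.

Barreto, Pineau, and Precup (2014) face this decision in their work on *stochastic factorization*. If a transition matrix is a product $\mathbf{DK}$ of two stochastic matrices, a policy can be evaluated on the smaller chain $\mathbf{KD}$. Their Section 3.2 considers factoring each policy's matrix anew, and sets the idea aside because of the repeated work. Their algorithm, *policy iteration based on stochastic factorization* (PISF), keeps one matrix $\mathbf K$ throughout. This raises the question of how much smaller the compact models could be if $\mathbf K$ were chosen for each policy.

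The question needs one adjustment, because a single state with many unrelated actions can force a shared $\mathbf K$ to be large. Such a state can be exempted from the factorization at the cost of one extra state in the compact model. The size of a shared factorization is therefore taken to be the number of rows of $\mathbf K$ plus the number of exempt states.

Suppose that every policy has an exact factorization of order $\ell$. The table gives the worst-case size of the smallest shared factorization, with $C_0$ an absolute constant.

| Error of the shared factorization | All finite MDPs | MDPs with at most $2^{\sqrt\ell}$ state-action pairs |
|---|---|---|
| $\delta=0$ | $O(\ell^3)$ | $\Theta(\ell^3/\log\ell)$ |
| $2^{-\ell}\le\delta\le\ell^{-C_0}$ | $O(\ell^2\log(1/\delta))$ | $\Theta(\ell^2\log(1/\delta)/\log\ell)$ |

Thus, factoring policy by policy can reduce an exact model to about the cube root of its size, and never further. These statements concern the existence of factorizations, not the time needed to find them.

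Section 2 gives the definitions. Section 3 proves the upper bounds. Section 4 constructs MDPs that attain the lower bounds, and shows that a polynomial gap survives even when a very large number of states can be exempted at no cost. Section 5 compares the results with earlier work on nonnegative rank, and Section 6 concludes.

## 2. Background

This section fixes the notation and defines the quantity studied in the paper.

### 2.1 Notation

Vectors are rows, and $\|\mathbf A\|_\infty$ is the largest $1$-norm of a row of the matrix $\mathbf A$. The symbol $\log$ denotes the base-two logarithm. All constants, including those hidden in asymptotic notation, are absolute. "Any $n$ rows" means every set of at most $n$ rows.

### 2.2 Markov Decision Processes

An MDP $M$ has finite sets $S$ and $A$ of states and actions and a discount factor $\gamma<1$. Each pair $x\in S\times A$ has a reward and a stochastic vector $\mathbf p_x\in\mathbb R^{|S|}$ of transition probabilities. A policy $\pi$ selects one pair at each state, and the selected vectors are the rows of $\mathbf P^\pi$. Every policy is optimal for some choice of rewards. A *partial policy* is a set with at most one pair at each state.

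### 2.3 Stochastic Factorization

Let $\operatorname{dist}(\mathbf p,\mathbf K)$ be the distance, in the $1$-norm, from $\mathbf p$ to the convex hull of the rows of $\mathbf K$.

**Definition 1.** *A stochastic matrix $\mathbf P$ has a factorization of* order *$m$ and* error *$\delta$ if $\|\mathbf P-\mathbf{DK}\|_\infty\le\delta$ for stochastic matrices $\mathbf D$ and $\mathbf K$, where $\mathbf K$ has $m$ rows. The* stochastic rank *of $\mathbf P$ is the least order of a factorization with error zero.*

The stochastic rank equals the nonnegative rank (Cohen & Rothblum, 1993). The order of a factorization can always be increased by repeating rows of $\mathbf K$.

**Definition 2.** *A* shared factorization *of $M$ with error $\delta$ consists of a set $E\subseteq S$ of* exempt *states and a stochastic matrix $\mathbf K$ with $m$ rows, such that $\operatorname{dist}(\mathbf p_x,\mathbf K)\le\delta$ for every pair $x$ whose state is not in $E$. Its order is $m$ and its* size *is $m+|E|$. The least possible size is denoted by $g_\delta(M)$.*

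PISF corresponds to $E=\emptyset$. To see why exemptions are needed, let one state have $k$ actions leading to $k$ different states, and let all other pairs lead to a common state. Every policy has stochastic rank at most two. Yet with $E=\emptyset$ any error $\delta<1$ requires $m\ge k$, since each of the $k$ destinations must receive more than half the mass of some row of $\mathbf K$.

A shared factorization can be used much as in PISF. Make two copies of each row of $\mathbf K$, carrying the smallest and largest rewards $r_{\min}$ and $r_{\max}$. Mixing the copies reproduces any reward exactly, so rewards play no further role here. For each exempt state, add one artificial state that carries the row and reward currently selected there. Every policy of the approximating MDP then has a compact model with $2m+|E|$ states, and no new factorization is needed. By Proposition 3 of Barreto et al. (2014), an optimal policy of that MDP loses at most $\gamma\delta(r_{\max}-r_{\min})/(1-\gamma)^2$ in $M$.

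The bounds below are stated in terms of the *precision*

$$
b=\begin{cases}\ell&\text{if }\delta=0,\\ \log(\ell/\delta)&\text{if }0<\delta\le1.\end{cases}
$$

### 2.4 Three Standard Facts

**(F1)** Any $s\ge1$ real polynomials of degree at most $d\ge1$ in $v$ variables have at most $(8eds)^v$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Alon, 1995).

**(F2)** If $\Xi$ is a finite set of vectors of squared Euclidean norm at most $u$, and $\sigma$ is a vector of independent fair signs, then $\mathbb E\max_{\xi\in\Xi}\langle\sigma,\xi\rangle\le\sqrt{2u\ln|\Xi|}$ (Massart, 2000).

**(F3)** If a family of events in a finite probability space has VC dimension at most $d\ge1$, then some set of $O(d)$ points meets every event of the family that has probability at least $1/2$ (Haussler & Welzl, 1987).

## 3. Merging the Factorizations of the Policies

This section builds a shared factorization by stacking a few matrices of $\ell$ rows each. It first shows that there are not many essentially different matrices to choose from.

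### 3.1 Counting Factorizations

**Lemma 1.** *Let $V\subseteq\mathbb R^{|S|}$ be a subspace of dimension at most $\ell$. Say that a stochastic matrix $\mathbf K$ with $\ell$ rows* generates *a stochastic vector $\mathbf p\in V$ if $\operatorname{dist}(\mathbf p,\mathbf K)=0$. Then,*

*(i) For $u$ fixed vectors, the set of those generated by $\mathbf K$ takes at most $\exp(O(\ell^3+\ell^2\ln(u+1)))$ values as $\mathbf K$ varies.*

*(ii) For $u$ fixed matrices, the set of those generating $\mathbf p$ takes at most $\exp(O(\ell^2+\ell\ln(u+1)))$ values as $\mathbf p$ varies.*

*Proof.* Fix an injective linear map from $V$ into $\mathbb R^\ell\times\{\mathbf 0\}\subset\mathbb R^{2\ell}$, and let $\hat{\mathbf p}$ be the image of $\mathbf p$. For each $\mathbf K$, extend the map injectively to the span of $V$ and the rows of $\mathbf K$, and let $\hat{\mathbf K}\in\mathbb R^{\ell\times2\ell}$ be the image of $\mathbf K$.

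Since the original vectors are stochastic, $\mathbf K$ generates $\mathbf p$ if and only if $\hat{\mathbf p}$ is a nonnegative combination of linearly independent rows of $\hat{\mathbf K}$. By Cramer's rule, this is decided by the signs of the minors of the matrix obtained by stacking $\hat{\mathbf K}$ and $\hat{\mathbf p}$. There are at most $2^{3\ell+1}$ minors. Each has degree at most $\ell$ in the $2\ell^2$ entries of $\hat{\mathbf K}$, and degree at most one in the $\ell$ free entries of $\hat{\mathbf p}$. Both claims follow from (F1). □

When some error is allowed, rounding gives a different count.

**Lemma 2.** *Let $0<\eta\le1$. The real matrices with $t$ rows, each of $1$-norm at most one, can be divided into at most $(3t/\eta)^{t^2}$ classes so that any $\mathbf G$ and $\mathbf G'$ in the same class satisfy*

$$
\|\mathbf z\mathbf G'\|_1\le t\|\mathbf z\mathbf G\|_1+\eta\|\mathbf z\|_1\quad\text{for all }\mathbf z\in\mathbb R^t. \tag{1}
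$$

*Proof.* In the row space of $\mathbf G$, choose a basis of vectors of unit $1$-norm that spans the largest volume. By Cramer's rule, each coordinate of a vector in this basis has magnitude at most the $1$-norm of the vector. The coordinates of the rows of $\mathbf G$, padded with zeros, thus form a matrix $\mathbf C\in[-1,1]^{t\times t}$ with

$$
\|\mathbf{zG}\|_1\le\|\mathbf{zC}\|_1\le t\|\mathbf{zG}\|_1 .
$$

Divide $[-1,1]$ into at most $3t/\eta$ intervals of length at most $\eta/t$, and classify $\mathbf G$ by the intervals containing the entries of $\mathbf C$. Within a class, $\|\mathbf z\mathbf C'\|_1\le\|\mathbf{zC}\|_1+\eta\|\mathbf z\|_1$, which gives (1). □

The next lemma supplies common coordinates for the rows of almost all states.

**Lemma 3.** *Suppose that every $\mathbf P^\pi$ has a factorization of order $\ell$ and error $\varepsilon$, and let $\theta>(\ell+1)^2\varepsilon$. There is a partial policy with at most $\ell$ pairs, whose rows form a matrix $\mathbf B$, such that every row $\mathbf p$ at any other state satisfies $\|\mathbf p-\mathbf{cB}\|_1\le\theta$ for some $\mathbf c$ with entries in $[-1,1]$.*

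*Proof.* Maximize $|\det(\mathbf{BF})|/\theta^k$ over $0\le k\le\ell+1$, over matrices $\mathbf B$ of partial policies with $k$ pairs, and over $\mathbf F\in\{-1,1\}^{|S|\times k}$. The empty determinant is one, so at the maximum $\mathbf N=\mathbf{BF}$ is invertible. Deleting a row of $\mathbf B$ and a column of $\mathbf F$ cannot increase the objective. Hence the entries of $\mathbf N^{-1}$ have magnitude at most $1/\theta$.

Suppose that $k=\ell+1$. By assumption $\|\mathbf B-\mathbf{DK}\|_\infty\le\varepsilon$ for some $\mathbf D$ with $\ell$ columns. Take $\mathbf z\ne\mathbf0$ with $\mathbf{zD}=\mathbf0$. Every entry of $\mathbf{zN}$ has magnitude at most $\|\mathbf{zB}\|_1\le\varepsilon\|\mathbf z\|_1$. Multiplying by $\mathbf N^{-1}$ gives $\|\mathbf z\|_1\le k^2\varepsilon\|\mathbf z\|_1/\theta$, a contradiction. Thus $k\le\ell$.

For a row $\mathbf p$ at another state, set $\mathbf c=\mathbf{pFN}^{-1}$. Replacing row $j$ of $\mathbf B$ by $\mathbf p$ multiplies the determinant by $c_j$, so $|c_j|\le1$. Appending $\mathbf p$ to $\mathbf B$ and a column of signs $\mathbf f$ to $\mathbf F$ multiplies it by $(\mathbf p-\mathbf{cB})\mathbf f$. This has magnitude at most $\theta$ for every $\mathbf f$, so $\|\mathbf p-\mathbf{cB}\|_1\le\theta$. □

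### 3.2 Upper Bounds

**Proposition 1.** *Let $\ell\ge2$ and $0\le\delta\le1$. Suppose that, for every policy $\pi$ of $M$, the matrix $\mathbf P^\pi$ has a factorization of order $\ell$ and error $\varepsilon=\delta/(100\ell^3)$. Then,*

*(i) $g_\delta(M)=O(\ell^2b)$.*

*(ii) If $|S||A|\le2^{\sqrt\ell}$, then $g_\delta(M)=O(\ell^2b/\log\ell)$.*

*Proof.* **Step 1: a family of sets.** This step exempts at most $\ell$ states. Let $X$ be the set of pairs at the other states; if $X$ is empty there is nothing more to prove. For a stochastic $\mathbf K$ with $\ell$ rows, let

$$
Q_{\mathbf K}=\{x\in X:\operatorname{dist}(\mathbf p_x,\mathbf K)\le\delta/5\}.
$$

The goal is a family $\mathcal F$ of such sets with two properties:

- Every partial policy in $X$ is contained in a member of $\mathcal F$.
- The members have at most $e^{\Gamma(u)}$ different intersections with any set of $u$ pairs, for a small concave nondecreasing function $\Gamma$.

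If $\delta=0$, take a largest partial policy with linearly independent rows and exempt its states. It has at most $\ell$ pairs, and its span $V$ contains $\mathbf p_x$ for all $x\in X$. Let $\mathcal F$ consist of all the sets $Q_{\mathbf K}$. The first property holds by assumption, and Lemma 1(i) gives the second with $\Gamma(u)=C(\ell^3+\ell^2\ln(u+1))$.

If $\delta>0$, let $\theta=\delta/(35\ell)$, which exceeds $(\ell+1)^2\varepsilon$. Take $\mathbf B$ from Lemma 3 and exempt its states. Classify each $\mathbf K$ by applying Lemma 2, with $\eta=\theta$, to the matrix $\mathbf G$ obtained by stacking $\mathbf B$ and $\mathbf K$. Choose one representative $\mathbf K'$ from each class, and let $\mathcal F$ consist of the sets $Q_{\mathbf K'}$. The second property holds with the constant function $\Gamma=\ln|\mathcal F|=O(\ell^2b)$.

For the first property, suppose that $x\in X$ and $\|\mathbf p_x-\mathbf{dK}\|_1\le\varepsilon$ with $\mathbf d$ stochastic. With $\mathbf c$ from Lemma 3, the vector $\mathbf z=(\mathbf c,-\mathbf d)$ has $\|\mathbf z\|_1\le2\ell$ and $\|\mathbf{zG}\|_1\le2\theta$. By (1), the representative $\mathbf K'$ of $\mathbf K$ satisfies

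$$
\|\mathbf p_x-\mathbf d\mathbf K'\|_1\le\theta+4\ell\theta+2\ell\theta\le\delta/5 .
$$

So a partial policy that is factored by $\mathbf K$ is contained in $Q_{\mathbf K'}$.

**Step 2: proof of (ii).** Under the size assumption, $\ln|\mathcal F|\le\Gamma(|X|)=O(\ell^2b)$. Start with $\mathcal G=\mathcal F$. As long as some non-exempt state has a pair $x$ that lies in less than a fraction $\ell^{-1/2}$ of the members of $\mathcal G$, exempt that state and delete from $\mathcal G$ the members that miss $x$. The chosen pairs form a partial policy, so $\mathcal G$ never becomes empty. The process therefore exempts at most $2\ln|\mathcal F|/\ln\ell=O(\ell^2b/\log\ell)$ states.

Each remaining pair lies in at least a fraction $\ell^{-1/2}$ of the members of $\mathcal G$. Choosing members greedily covers these pairs with at most $1+\sqrt\ell\ln|X|\le1+\ell$ sets. Stacking the corresponding matrices gives order $O(\ell^2)$. Since $b\ge\log\ell$, (ii) follows.

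**Step 3: the exempt states for (i).** In both cases of Step 1 there is a positive integer $n=O(\ell^2b)$ with $n\ge16\,\Gamma(2n)$. If fewer than $n$ states remain, exempt them all. Otherwise, let $W$ be the polytope of nonnegative weights $\omega$ on $X$ with total $n$ and with total at most one at each state.

Fix $\omega\in W$. Draw a partial policy $T$ by letting each state independently select its pair $x$ with probability $\omega_x$, and select nothing with the remaining probability. Let $T'$ be an independent copy. Since $T$ is contained in a member of $\mathcal F$ and $\mathbb E|T|=n$,

$$
n-\max_{Q\in\mathcal F}\omega(Q)\le\mathbb E\max_{Q\in\mathcal F}\big(|T\cap Q|-\omega(Q)\big)\le\mathbb E\max_{Q\in\mathcal F}\big(|T\cap Q|-|T'\cap Q|\big).
$$

Exchange the selections of $T$ and $T'$ at each state according to an independent fair sign. This does not change their joint distribution. Condition on the selections before the exchange, and let $u=|T|+|T'|$. The last difference is then the inner product of the signs with one of at most $e^{\Gamma(u)}$ vectors, each of squared norm at most $u$. By (F2) and the Cauchy–Schwarz and Jensen inequalities, the right-hand side is at most

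$$
\mathbb E\sqrt{2u\,\Gamma(u)}\le\sqrt{4n\,\Gamma(2n)}\le n/2 .
$$

Thus every $\omega\in W$ gives weight at least $n/2$ to some member of $\mathcal F$. By the minimax theorem, there is a distribution $\nu$ on $\mathcal F$ with

$$
\sum_{x\in X}\omega_x\Pr_{Q\sim\nu}[x\in Q]\ge n/2\quad\text{for all }\omega\in W. \tag{2}
$$

Fewer than $n$ states have a pair with $\Pr[x\in Q]<1/2$, since unit weights on $n$ such pairs at different states would violate (2). Exempt these states.

**Step 4: the order for (i).** Every remaining pair lies in $Q\sim\nu$ with probability at least $1/2$.

If $\delta=0$, Lemma 1(ii) shows that the events $\{Q:x\in Q\}$ have VC dimension $O(\ell^2)$. By (F3), $O(\ell^2)$ members of $\mathcal F$ cover the remaining pairs. Stacking their matrices gives order $O(\ell^3)$.

If $\delta>0$, let $\rho=\delta/5$, and let $R$ be a maximal set of remaining pairs whose rows are more than $4\rho$ apart. Some $Q_{\mathbf K'}$ contains at least half of $R$. The coefficient vectors $\mathbf d\in\mathbb R^\ell$ of these pairs have unit $1$-norm and are more than $2\rho$ apart. Comparing volumes of balls gives $|R|\le2(1+1/\rho)^\ell$. A greedy choice covers $R$ with at most $1+\log|R|=O(\ell b)$ members of $\mathcal F$. Their stacked matrices have $O(\ell^2b)$ rows, and every remaining row is within $5\rho=\delta$ of the convex hull. □

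In particular, Proposition 1 applies for every $\delta\in[0,1]$ when the factorizations of the policies are exact. The examples of the next section are of this kind.

## 4. MDPs with No Small Shared Factorization

This section constructs matrices that are hard to factor although every small set of their rows is easy to factor.

Such a matrix yields an MDP as follows. Given a stochastic matrix $\mathbf P$ and an integer $n$, append zero columns until there are at least $n$ columns. The states of $M(\mathbf P,n)$ are the columns and its actions are the rows. At each of the first $n-1$ states, action $a$ uses row $a$ of $\mathbf P$. At all other states, every action uses the first row. Two properties follow:

- Every policy uses at most $n$ different rows of $\mathbf P$.
- A shared factorization with fewer than $n-1$ exempt states gives a factorization of $\mathbf P$ with the same order and error.

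For the second property, any mass that $\mathbf K$ puts on appended columns can be moved to the first column without increasing the error.

### 4.1 The Hard Matrices

For $y\in\{0,1\}^q$, let $h(z,y)=\sum_j[(1-z_j)y_j+z_j(1-y_j)]$. This function is affine in $z$ and equals $\|z-y\|_1$ on $[0,1]^q$. For a nonempty proper subset $Y$ of $\{0,1\}^q$ and $0<\kappa\le1/2$, let $\mathbf P_{Y,\kappa}$ be obtained by normalizing the rows of the positive matrix

$$
\big(h(x,y)-\kappa\big)_{x\in\{0,1\}^q\setminus Y,\ y\in Y}.
$$

**Lemma 4.** *Let $1\le\mu<2^q$ and $m\ge1$ be integers, and put $t=m+2q$ and $\eta=\kappa/(2tq\mu)$. If*

$$
\log\binom{2^q}{\mu}>t^2\log(3t/\eta), \tag{3}
$$

*then there is a set $Y$ with $\mu$ elements such that $\mathbf P_{Y,\kappa}$ has no factorization of order $m$ and error $\eta$.*

*Proof.* Suppose that every such $Y$ has one. Let $\mathbf G_Y$ consist of the $2q$ rows $(y_j/\mu)_{y\in Y}$ and $((1-y_j)/\mu)_{y\in Y}$, followed by the $m$ rows of the factor $\mathbf K$. By (3) and Lemma 2, two different sets $Y$ and $Y'$ have matrices in the same class. Take $x\in Y'\setminus Y$.

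Let $\mathbf a$ assign the coefficients $1-x_j-\kappa/q$ and $x_j-\kappa/q$ to the two rows of coordinate $j$. Then $\|\mathbf a\|_1=q$, and for either set this combination of rows has entries $(h(x,y)-\kappa)/\mu$. For $Y$, it equals $\lambda$ times row $x$ of $\mathbf P_{Y,\kappa}$, with $0<\lambda\le q$.

Let $\mathbf d$ be the corresponding row of the factor $\mathbf D$, and set $\mathbf z=(\mathbf a,-\lambda\mathbf d)$. Then $\|\mathbf z\|_1\le2q$ and $\|\mathbf z\mathbf G_Y\|_1\le q\eta$. On the other hand, the entry of $\mathbf z\mathbf G_{Y'}$ in column $x$ is at most $-\kappa/\mu$. By (1), $\kappa/\mu\le(t+2)q\eta<2tq\eta=\kappa/\mu$, a contradiction. □

### 4.2 Emulating Functions with Linear Inequalities

Small sets of rows will be factored by separating them from $Y$ with few linear inequalities.

**Definition 3.** *Let $\phi$ be a vector-valued function on a finite set of real vectors. An* emulator *of $\phi$ with* size *$s$ and* gain *$\Lambda$ is a system of linear equations and at most $s$ linear inequalities in an input $z$, an output $o$, and auxiliary variables, such that for every $x$ in the domain of $\phi$:*

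*(a) Some solution has $z=x$.*

*(b) Every solution satisfies $\|o-\phi(x)\|_1\le\Lambda\|z-x\|_1$.*

**Lemma 5.** *Suppose that $\phi:\{0,1\}^q\to\{0,1\}$ is one on a nonempty set $T$, is zero on $Y$, and has an emulator of size $s$ and gain at most $1/\kappa$. Then the rows of $\mathbf P_{Y,\kappa}$ indexed by $T$ have stochastic rank at most $s+2q+1$.*

*Proof.* Add the constraints $o=1$ and $z\in[0,1]^q$. By (a) and (b), each $x\in T$ still extends to a solution. By (b), every solution has $h(z,y)\ge\kappa$ for all $y\in Y$.

By Farkas' lemma, on the solution set $h(z,y)-\kappa$ is a nonnegative combination of the constant one and the $s+2q$ slacks of the inequalities, with coefficients that depend only on $y$. Evaluating the slacks at one solution for each $x\in T$ gives a nonnegative factorization of order $s+2q+1$. Normalizing rows does not change the nonnegative rank. □

Emulators can be combined. If the output of one is the input of another, sizes add and gains multiply. If two share an input and their outputs are concatenated, sizes add and gains add. Copying a subset of the coordinates has size zero and gain one. Three elementary emulators will be used.

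*Lookup.* For any $\phi$ on $\{0,1\}^k$, require $(z,o)=\sum_x\lambda_x(x,\phi(x))$ with $\lambda$ stochastic. The size is $2^k$. Since $\|z-x\|_1\ge1-\lambda_x$, the gain is at most the diameter of the image of $\phi$ in the $1$-norm.

*Selection.* The input is an address in $\{0,1\}^k$ together with one vector in $[-1,1]^w$ for each address, and the output is the addressed vector. Constrain the address part $z'$ of the input to $[0,1]^k$. For every address $j$, require each coordinate of $o$ to be within $2h(z',j)$ of the same coordinate of the $j$th input vector. Conditions (a) and (b) hold with size $O(w2^k)$ and gain $2w$.

*Parity and conjunction.* A Boolean gate with two inputs is a lookup of size four and gain one. Along a chain of such gates the input errors add, so the parity or conjunction of $q$ bits has size $O(q)$ and gain one. Consequently, a linear map $\mathbb F_2^q\to\mathbb F_2^w$ has an emulator of size $O(qw)$ and gain $w$.

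The next emulator recovers many bits from two real numbers. It is the source of the factor $b$ in the lower bound.

**Lemma 6.** *For every $k\ge1$ there is an injection $\xi:\{0,1\}^k\to[-1,1]^2$ whose inverse has an emulator of size $4k$ and gain $9^k$.*

*Proof.* Given $x$, put $\sigma_i=2x_i-1$, $u^x_k=0$, and $u^x_{i-1}=\sigma_i(u^x_i+2)/3$ for $i=k,\dots,1$. All these numbers lie in $[-1,1]$. Define

$$
\xi(x)=\Big(u^x_0,\ 2\sum_{i=1}^k9^{-i}u^x_i\Big).
$$

The emulator has auxiliary variables $u_0,\dots,u_k$, the equations $u_k=0$ and $z=(u_0,\,2\sum_{i=1}^k9^{-i}u_i)$, and, for $1\le i\le k$, the inequalities

$$
0\le o_i\le1,\qquad 1-o_i\le u_i+2-3u_{i-1},\qquad o_i\le u_i+2+3u_{i-1}.
$$

The choice $u=u^x$, $o=x$ is a solution. Indeed, one of the last two inequalities reads $0\le0$ and the other reads $1\le2(u_i^x+2)$. This proves (a).

For (b), take any solution and any $x$. Let $e_i=u_i-u^x_i$ and

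$$
\alpha_i=u_i+2-3\sigma_iu_{i-1}=e_i-3\sigma_ie_{i-1}.
$$

The inequalities give $\alpha_i\ge|o_i-x_i|$. Moreover, $(u^x_i+2)\alpha_i=2e_i+u^x_ie_i-9u^x_{i-1}e_{i-1}$. Multiplying by $9^{-i}$ and summing, the last two terms telescope:

$$
9^{-k}\|o-x\|_1\le\sum_{i=1}^k9^{-i}(u^x_i+2)\alpha_i=2\sum_{i=1}^k9^{-i}e_i-u^x_0e_0\le\|z-\xi(x)\|_1 .
$$

This proves (b), and together with (a) it shows that $\xi$ is injective. □

**Lemma 7.** *Let $L$ and $J$ be powers of two with $4\le L^2J\le2^w$. The indicator function of any nonempty $U\subseteq\{0,1\}^w$ with $|U|\le L^2J/4$ has an emulator of size $O(L+Jw+w^2)$ and gain $2^{O(Jw)}$.*

*Proof.* Let $2^k=L^2J$, and consider first an arbitrary table $\phi:\{0,1\}^k\to\{0,1\}^w$. Split its address into parts $(i,j,j')$ that take $L$, $L$, and $J$ values. For each $(i,j)$, encode the $Jw$ bits of $\phi(i,j,\cdot)$ as a point $\xi_{ij}\in[-1,1]^2$ by Lemma 6. The table is evaluated in four stages:

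1. Look up the list $(\xi_{ij})_j$ from $i$, with size $L$ and gain $4L$.
2. Select $\xi_{ij}$ using $j$, with size $O(L)$ and gain $4$.
3. Decode it, with size $4Jw$ and gain $9^{Jw}$.
4. Select the word at $j'$, with size $O(Jw)$ and gain $2w$.

Since $L\le2^w$, every table has an emulator of size $O(L+Jw)$ and gain $2^{O(Jw)}$.

It remains to test membership in $U$ with two tables. Draw independent uniform linear maps $f_1,f_2:\mathbb F_2^w\to\mathbb F_2^k$, and split $U$ into buckets $U_v=\{x\in U:f_2(x)=v\}$. The expectation of $\sum_v|U_v|^2$ is at most $|U|+|U|^22^{-k}\le\frac5{16}2^k$. The pair $(f_1,f_2)$ fails to be injective on $U$ with probability at most $|U|^22^{-2k}\le\frac1{16}$. Hence one can fix the maps so that the pair is injective on $U$ and $\sum_v|U_v|^2<2^k$.

Go through the buckets from largest to smallest, choosing shifts $\tau(v)\in\mathbb F_2^k$ that make the sets $f_1(U_v)\oplus\tau(v)$ disjoint. This is possible because the number of forbidden shifts for $U_v$ is at most

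$$
|U_v|\sum_{v'\text{ earlier}}|U_{v'}|\le\sum_{v'}|U_{v'}|^2<2^k .
$$

The map $\psi(x)=f_1(x)\oplus\tau(f_2(x))$ is then injective on $U$. Choose a table $\chi:\{0,1\}^k\to U$ with $\chi(\psi(x))=x$ for all $x\in U$. An arbitrary $x$ belongs to $U$ if and only if $\chi(\psi(x))=x$.

This test uses the tables $\tau$ and $\chi$, a bounded number of linear maps, and a comparison of two words. Apart from the tables, each stage has size $O(w^2)$ and gain $O(w)$. □

### 4.3 Lower Bounds

**Proposition 2.** *There is a constant $C_0$ such that the following holds for all sufficiently large $\ell$. Let $\delta=0$ or $2^{-\ell}\le\delta\le\ell^{-C_0}$. There are an integer $n=\Theta(\ell^2b/\log\ell)$ and a square stochastic matrix $\mathbf P$ with at most $\ell^{10}$ rows such that:*

*(i) Any $n$ rows of $\mathbf P$ have stochastic rank at most $\ell$.*

*(ii) $\mathbf P$ has no factorization of order $\ell^4$ and error $\delta$.*

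*Consequently, every policy of $M=M(\mathbf P,n)$ has an exact factorization of order $\ell$, while $g_\delta(M)=\Omega(\ell^2b/\log\ell)$.*

*Proof.* Let $c_1>0$ be a small constant and $C_0=\max(22,11/c_1)$. For large $\ell$, the assumptions give $C_0\log\ell\le b\le2\ell$. Set $q=w=\lceil10\log\ell\rceil$ and $\kappa=2^{-b/4}$. Let $L$ and $J$ be the largest powers of two not exceeding $c_1\ell$ and $c_1b/w$, respectively. The choice of $C_0$ ensures $J\ge1$. Put $n=L^2J/4=\Theta(\ell^2b/\log\ell)$, and note that $L^2J\le\ell^3\le2^w$.

By Lemma 7, the indicator of any $n$ points of $\{0,1\}^q$ has an emulator of size $s=O(c_1\ell+\log^2\ell)$ and gain $2^{O(c_1b)}$, where the hidden constants do not depend on $c_1$. For small $c_1$ and large $\ell$, one has $s+2q+1\le\ell$ and the gain is at most $1/\kappa$. By Lemma 5, (i) holds for $\mathbf P_{Y,\kappa}$ whatever the set $Y$.

Now apply Lemma 4 with $m=\ell^4$ and $\mu=2^{q-1}$, so that $\ell^{10}/2\le\mu\le\ell^{10}$. For large $\ell$ one has $t\le2\ell^4$ and

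$$
\eta\ge2^{-b/4}\ell^{-15}\ge\ell\,2^{-b}\ge\delta,
$$

where the middle inequality uses $b\ge22\log\ell$. The left side of (3) is at least $\mu\ge\ell^{10}/2$, and the right side is $O(\ell^9)$. Hence some $Y$ satisfies (ii).

Finally, a shared factorization of $M$ with error $\delta$ either exempts at least $n-1$ states or has order greater than $\ell^4$. In both cases its size is at least $n-1$. □

This MDP has at most $\ell^{20}$ state-action pairs, which is less than $2^{\sqrt\ell}$ for large $\ell$. Propositions 1 and 2 therefore establish the table in Section 1.

One might suspect that the gap arises only because exempt states are counted. The next result shows that the order itself can be forced to grow polynomially faster than $\ell$.

**Proposition 3.** *There are constants $c,C>0$ such that, for all sufficiently large $\ell$ and every integer $n$ with $\ell\le n\le2^{c\sqrt\ell}$, some stochastic matrix $\mathbf P$ satisfies:*

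*(i) Any $n$ rows of $\mathbf P$ have stochastic rank at most $\ell$.*

*(ii) Every factorization of $\mathbf P$ with error $n^{-C}$ has order $\Omega(\ell^{3/2}/\log n)$.*

*The same bound on the order holds for every shared factorization of $M(\mathbf P,n)$ with error $n^{-C}$ and fewer than $n-1$ exempt states.*

*Proof.* Let $c_1>0$ be a small constant, and let $L$ be the largest power of two not exceeding $c_1\ell$. Set

$$
\mu=L^2/4,\qquad w=\lceil\log(4n\mu)\rceil,\qquad q=\lfloor c_1\ell/w\rfloor .
$$

Then $\log n\le w\le4\log n$. Taking $c=c_1/8$ gives $w^2\le c_1\ell$ and $q\ge\sqrt\ell$.

Let $Y\subset\{0,1\}^q$ have $\mu$ elements, and let $T$ be a set of at most $n$ points outside $Y$. A uniform linear map $f:\mathbb F_2^q\to\mathbb F_2^w$ makes $f(T)$ and $f(Y)$ intersect with probability at most $n\mu2^{-w}\le1/4$. Fix an $f$ for which they are disjoint. The indicator of the condition $f(x)\notin f(Y)$ is one on $T$ and zero on $Y$.

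By Lemma 7 with $J=1$ and $U=f(Y)$, this indicator has an emulator of size $O(qw+L+w^2)=O(c_1\ell)$ and gain at most $2^{C_1w}$, for a constant $C_1\ge1$. Put $\kappa=2^{-C_1w}$. For small $c_1$, Lemma 5 gives (i) for $\mathbf P_{Y,\kappa}$.

Apply Lemma 4 with $m=\lfloor c_2\ell^{3/2}/w\rfloor$, where $c_2>0$ is another constant. For large $\ell$ one has $t\le2m$ and $\log(3t/\eta)=O(w)$, so the right side of (3) is $O(c_2^2\ell^3/w)$. The left side is at least $\mu(q-\log\mu)\ge\mu q/2=\Omega(\ell^3/w)$. Thus (3) holds when $c_2$ is small enough. Since $\eta\ge2^{-O(w)}\ge n^{-C}$ for a suitable $C$, (ii) follows. □

### 4.4 Discussion

The two lower bounds have different causes. In Proposition 2, a factorization of order $\ell$ stores about $\ell^2$ numbers of $b$ bits each, which is enough to list the rows that one policy uses. In Proposition 3, a policy uses too many rows to list. Its factorization stores short fingerprints of the points of $Y$ instead, whereas a factorization of the whole matrix must identify those points.

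The results can also be read without reference to MDPs.

**Corollary 1.** *There is a constant $C$ such that, for every $\ell\ge2$, a nonnegative matrix in which any $C\ell^3$ rows have nonnegative rank at most $\ell$ has nonnegative rank at most $C\ell^3$.*

*Proof.* Delete zero rows and normalize the others to obtain $\mathbf P$. Let $C'$ be the constant in Proposition 1(i), and take an integer $C\ge C'+1$ and $n=C\ell^3$. Then $g_0(M(\mathbf P,n))\le C'\ell^3<n-1$. An optimal shared factorization thus exempts fewer than $n-1$ states, and it factors all of $\mathbf P$. □

By Proposition 2, the number of rows in the hypothesis cannot be lowered to a sufficiently small multiple of $\ell^3/\log\ell$. By Proposition 3, the exponent in the conclusion cannot be lowered below $3/2$, even if the hypothesis covers all sets of $2^{(\log\ell)^k}$ rows for a fixed $k$.

## 5. Related Work

This section compares the results with earlier ones and credits the ideas used in the proofs.

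### 5.1 Local and Global Nonnegative Rank

The swap of stochastic factors is due to Barreto and Fragoso (2011). Barreto et al. (2014) describe both ways of applying it to an MDP, but do not compare the orders that they require.

Whether nonnegative rank is visible in a small submatrix was studied by Moitra (2012). He constructs $3rn\times3rn$ matrices of nonnegative rank at least $4r$ in which fewer than $n$ rows always have nonnegative rank at most $3r$. Proposition 3 replaces the ratio $4/3$ by $\Omega(\sqrt\ell/\log n)$. His example is stronger in another respect: $n$ is unrestricted, and the tested sets make up a much larger share of the rows.

The closest result is due to Hrubeš (2024). He proves that an $N\times N'$ matrix of nonnegative rank $r$ has a submatrix with at most $r^3$ rows and columns and nonnegative rank $\Omega(r/(\log N\log N'))$. His bound loses less than Corollary 1 when the matrix is of moderate size, and the size-dependent argument for Proposition 1(ii) is in the same spirit. Proposition 1(i) and Corollary 1 have no dependence on the dimensions. Proposition 1 also allows errors, and it assumes nothing about sets with two rows from the same state. Proposition 3, with $n=\ell^6$, shows that the logarithmic loss in his theorem cannot be replaced by a constant, since the matrix constructed there has fewer than $\ell^2$ columns.

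Kwan, Sauermann, and Zhao (2020) show that a polygon with $n$ vertices on a circle has extension complexity $O(\sqrt n)$. This yields matrices of arbitrarily large nonnegative rank in which any $\Theta(\ell^2)$ rows have nonnegative rank at most $\ell$, and hence a quadratic lower bound on $g_0$. Proposition 2 raises it to $\ell^3/\log\ell$.

### 5.2 Techniques

The sign-pattern count in Lemma 1 follows Kupavskii's (2020) bound for polytopes with few vertices. The use of duality followed by a net comes from the $(p,q)$-theorems of Alon and Kleitman (1992) and Matoušek (2004). Lemmas 2 and 4 adapt the rounding and counting method of Rothvoß (2013).

Lemma 5 is Yannakakis's (1991) factorization argument, applied to the shifted Hamming matrices studied by Hrubeš (2020). Splitting an address to save inequalities appears in Hrubeš and Talebanfard (2021). Lemma 6 combines folding constructions (Ben-Tal & Nemirovski, 2001; Yarotsky, 2017) with the idea of extracting bits from a real parameter (Bartlett, Maiorov, & Meir, 1998). The hash function in Lemma 7 is Pagh's (1999), and the fingerprints in Proposition 3 follow the principle of approximate membership tests (Bloom, 1970).

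## 6. Conclusion

Once exempt states are allowed, sharing one factorization among all policies has a polynomial price that does not depend on the size of the MDP. For exact factorizations the price is cubic, up to a logarithmic factor. At a sufficiently small inverse-polynomial error it is quadratic, again up to a logarithmic factor. For MDPs with at most $2^{\sqrt\ell}$ state-action pairs, the bounds match up to constants.

Several questions remain open. For larger MDPs, the upper and lower bounds differ by a factor of $\log\ell$. The lower bounds come from counting and need a small error, so explicit examples and examples at constant error are missing. When very many exemptions are free, the worst-case exponent of the exact order is only known to lie between $3/2$ and $3$. Finally, it would be useful to turn Proposition 1 into an efficient procedure, given a routine that factors the matrix of one policy.
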